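# The Parity of Multiband Chern Numbers Is Hard to Learn without Gauge Equivariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauge equivariant neural networks can predict topological invariants of multiband insulators on which ordinary networks have been observed to fail. We prove a superpolynomial separation of this kind. The input is a Gaussian random tight-binding Hamiltonian with $M$ orbitals and fixed hopping range. The label is the parity of its Chern number, or more generally its residue modulo $q$. A network of any width and depth whose first layer mixes the matrix entries with sign-symmetric random weights needs $M^{c\log M}$ steps of noisy gradient training to gain a noticeable advantage over guessing. A gauge equivariant network of polynomial size learns the same label in one step. The lower bound rests on a new theorem about random matrices: the residues of the Chern number are equidistributed, noise sensitive, and decorrelated by sign changes of the matrix entries, all up to an error $M^{-c\log M}$. To prove it, we show that the nearly massless Dirac cones of a typical Hamiltonian implement the generalized inner product function of communication complexity.

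## 1 Introduction

Building a symmetry into a neural network is known to save data. It is much less clear when a symmetry decides whether a task can be learned efficiently at all. Proofs of such a separation have mostly concerned targets designed for the purpose, such as parities of input bits.

Topological insulators offer a natural candidate. The occupied bands of a two-dimensional crystal form a vector bundle over the Brillouin zone, and the Chern number of this bundle is the quantized Hall conductance. Huang, Balabanov, Linander, Granath, Persson and Gerken [1] found that gauge equivariant networks learn Chern numbers for up to seven filled bands, while unstructured networks already fail on a simpler related task. They attribute the failure to the gauge symmetry and argue that equivariance is necessary when the number of bands is large. Their evidence for this is experimental.

Here we prove a statement of this type. We take the standard random matrix model of a crystal, and label each Hamiltonian by its Chern number modulo $q$. For $q=2$, the label is the Kane–Mele invariant of the associated quantum spin Hall system. The number of bands is the only growing parameter, and nearest-neighbor hopping is enough.

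The main difficulty is that this model has no spatial independence. In the nearest-neighbor case, five matrices determine the Hamiltonian on the whole Brillouin zone. Moreover, a lower bound against all polynomial training times requires errors smaller than every power of $M$, which limit theorems with polynomial rates do not give.

Our main contributions are the following.

- We prove that unstructured networks need superpolynomial time to learn the Chern number modulo $q$ by noisy gradient training. This covers fully connected, convolutional and attention networks of arbitrary size, and optimizers such as gradient descent and Adam.
- We show that a small gauge equivariant network learns the same task in the same training model.
- We prove that the residues of the Chern number are uniformly distributed up to an error $M^{-c\log M}$. To the same accuracy, they are orthogonal to all centered polynomials of degree at most $M^{1.02}$ in the Hamiltonian.
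- We introduce a method for proving superpolynomial cancellation in random matrix fields, by embedding a hard Boolean function in their near-degeneracies.

## 2 Literature Review

Neural networks were trained on topological invariants of band insulators in [3]. The multiband models of [1] adapt the lattice gauge equivariant networks of [2] to the discrete Chern number of [4]. Reference [1] also contains a universal approximation theorem, but no lower bound.

On the theoretical side, polynomial gains in sample size from invariance were proved for kernel models in [6]. Malach and Shalev-Shwartz [7] gave a computational separation between convolutional and fully connected networks using Boolean targets. The work closest to ours is that of Abbe and Boix-Adserà [8], who turn a symmetry of the training algorithm into a lower bound for a single target function. Their argument builds on statistical query dimension [9] and on the comparison with training on random labels in [10]. Our reduction in Appendix D is theirs. What is new is the proof that the Chern number satisfies its hypothesis. Statistical query bounds for learning probability distributions associated with phases of matter appear in [11]. Specially designed Hamiltonians whose Chern number is a sum of bits are used for query lower bounds in [12].

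Chern numbers of random matrix fields were studied through scaling arguments and simulations by Walker and Wilkinson [13] and later in [14, 15]. The picture of Chern numbers changing by $\pm1$ at many degeneracies is central to those works. Exact results are available for winding numbers in one dimension [16], and local spectral statistics at different parameter values are known to be asymptotically independent [17]. We are not aware of earlier results on the residues of these Chern numbers.

Our cancellation estimate uses the Cauchy–Schwarz argument of Babai, Nisan and Szegedy [18]; see also [19]. Our concentration lemma adapts the exchangeable pair and size bias methods of [20, 21].

## 3 Learning Chern Numbers of Random Insulators

### 3.1 Chern numbers for random tight-binding models

Let $X=(X_1,\dots,X_r)$ be independent Hermitian $M\times M$ matrices from the Gaussian unitary ensemble (GUE), with density proportional to $e^{-\operatorname{Tr}X_j^2/2}$. For $e\in\mathbb R^r$ write $X(e)=\sum_je_jX_j$. The Brillouin zone is a closed connected oriented surface $\Sigma$. We fix a smooth embedding $f$ of $\Sigma$ in the unit sphere of $\mathbb R^r$ whose image contains no antipodal pair. The Bloch Hamiltonian is

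$$H(k)=\sqrt M\,X(f(k)).$$

With this normalization, level spacings in the bulk are of order one. The nearest-neighbor model on the square lattice has $\Sigma=\mathbb T^2$ and

$$f(k)=3^{-1/2}(1,\cos k_x,\sin k_x,\cos k_y,\sin k_y).$$

We fix $\alpha\in(0,1/2)$ and fill $N$ bands, where $\alpha M\le N\le(1-\alpha)M$. Matrices with a repeated eigenvalue have codimension three, so almost surely no two bands touch. The projection $P(k)$ onto the lowest $N$ eigenvectors is then smooth, and the Chern number is the integer

$$C(X)=\frac1{2\pi i}\int_\Sigma\operatorname{Tr}(P\,dP\wedge dP).$$

The learning task is to predict $y(X)=C(X)\bmod q$ from $X$. On the torus, $C\bmod2$ is the Kane–Mele invariant [5] of $H(k)\oplus\overline{H(-k)}$.

### 3.2 Gauge symmetry and sign changes

The Chern number does not depend on the frames chosen for the occupied spaces. It is also invariant under a change of orbital basis, $X_j\mapsto\Omega^\dagger X_j\Omega$.

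A *sign matrix* is a symmetric $M\times M$ matrix $D$ with entries $\pm1$. We write $D\circ X$ for the entrywise product of $D$ with each $X_j$. This operation preserves the law of $X$. If $D_{ab}=d_ad_b$, it is a change of basis. For a typical $D$ it is not, and it produces a physically different crystal. The networks below cannot tell these two cases apart before training.

## 4 Network Architecture

**Unstructured networks.** We regard a Hermitian matrix as a vector of $M^2$ real channels, given by the real and imaginary parts of its entries. An unstructured network has parameters $w=(A,v)$ and the form

$$\mathcal N_w(X)=F_v(AX_1,\dots,AX_r).$$

Here $A$ is a real matrix with $M^2$ columns and $F_v$ is arbitrary. We assume that the initial law of $w$ is invariant under changing the signs of any columns of $A$.

This includes every network that receives $X$, or $H(k)$ on any grid, through a dense or convolutional linear layer with independent symmetric initial weights. The later layers are unrestricted. The predicted label is any fixed function of the output.

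**Training.** We use the noisy gradient model of [8, 10]. For an arbitrary loss $\mathcal L$, the optimizer receives at step $t$ the vector

$$\gamma_t=\mathbb E_X\big[\operatorname{clip}_B\nabla_w\mathcal L(\mathcal N_{w_t}(X),y(X))\big]+\tau\xi_t .$$

Here $\operatorname{clip}_B$ is the projection onto the Euclidean ball of radius $B$, and the $\xi_t$ are independent standard Gaussian vectors. The next iterate may be any function of $w_0,\gamma_0,\dots,\gamma_t$ that commutes with the sign changes above. Gradient descent, momentum, weight decay and Adam all have this property.

**A gauge equivariant network.** Let $\Sigma=\mathbb T^2$. As in [1], choose a square grid and form the Wilson loop $W_k$ of each plaquette from the overlap matrices of the occupied frames. A trace layer and a sum over sites give the gauge invariant feature

$$\zeta(X)=\frac1{2\pi}\sum_k\operatorname{Im}\operatorname{Tr}W_k .$$

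The score of the class $a\in\mathbb Z_q$ is $\sum_{|m|\le m_0}w_{am}\psi(\zeta-m)$. Here $0\le\psi\le1$ is a bump function supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. The weights start at zero, the loss is half the squared distance to the one-hot label, and the prediction is the class with the largest score.

## 5 Theoretical Foundations of the Separation

Throughout, $c>0$ denotes a small absolute constant, and $M$ is sufficiently large in terms of $f$ and $\alpha$. Our main result is the following lower bound.

**Theorem 1 (Hardness Theorem).** *Let $2\le q\le M^c$. After $T$ training steps, the expected accuracy of any unstructured network on the label $C\bmod q$ is at most*

$$\frac1q+\Big(1+\frac{B\sqrt T}{\tau}\Big)M^{-c\log M}.$$

Thus, when $B/\tau$ is polynomial in $M$, an inverse polynomial advantage requires $M^{\Omega(\log M)}$ steps. The equivariant network has no such difficulty.

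**Proposition 2.** *Let $2\le q\le M$. For suitable grid size, $m_0$ and $1/\tau$, all polynomial in $M$, the gauge equivariant network reaches expected accuracy at least $1-M^{-1/2}$ after one gradient step with $B=1$.*

Theorem 1 follows from a statement about the Chern number alone. Let $X^0$ and $G$ be independent samples of the model, and realize $X$ as

$$X=\frac{X^0+M^{-0.51}G}{\sqrt{1+M^{-1.02}}}.\tag{1}$$

Thus $X^0$ is a slightly noisy copy of $X$.

**Theorem 3 (Decorrelation Theorem).** *Let $D$ be a sign matrix with operator norm $\|D\|\le3\sqrt M$. For $M^{-c}\le|\theta|\le\pi$ and every real $\theta'$,*

$$\mathbb E\,\Big|\mathbb E\big[e^{i\theta C(X)+i\theta'C(D\circ X)}\,\big|\,X^0\big]\Big|\le M^{-c\log M}.$$

All but an exponentially small fraction of sign matrices satisfy the norm condition [22]. The case $\theta'=0$ has the following consequences.

**Corollary 4.** *Let $2\le q\le M^c$ and $a\in\mathbb Z_q$.*

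1. *We have $|\mathbb P(C\equiv a)-1/q|\le M^{-c\log M}$.*
2. *No function of $X^0$ predicts $C(X)\bmod q$ with accuracy above $1/q+M^{-c\log M}$.*
3. *Every polynomial $p(X)$ of degree at most $M^{1.02}$ satisfies*
$$\big|\mathbb E[(1_{C\equiv a}-1/q)\,p]\big|\le M^{-c\log M}\|p\|_{L^2}.$$

*Sketch of Proof of Theorem 3.* With overwhelming probability, $X^0$ has about $M^{0.99}$ well separated Dirac cones at the Fermi level whose masses are small enough for the noise to reverse. Each reversal changes $C$ by one. The eigenvectors at different cones are nearly orthogonal, so the masses are controlled by independent Gaussian coordinates of $G$.

We encode many of these coordinates by $K+1$ random bits each, with $K$ of order $\log M$, in such a way that the mass is positive exactly when all its bits equal one. These cones then contribute the generalized inner product $\sum_j\prod_ib_{ji}$ to the Chern number.

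Changing the bits can also close the gap elsewhere, both for $X$ and for $D\circ X$. However, the places where this can happen are far fewer than the cones. At each of them, perturbation theory describes the bands to accuracy $M^{-c\log M}$ by a few polynomials of degree $K$ in the bits. The generalized inner product has exponentially small correlation with every function of so few such polynomials at this precision. ∎

The complete proof is given in Appendices A–C. Theorem 1, Proposition 2 and Corollary 4 are proved in Appendix D.

**Scope.** Theorem 1 concerns Hamiltonian inputs, residue labels and noisy gradients. It does not cover the Haar distributed Wilson loops used as inputs in [1]. It also does not cover training on the integer $C$ itself, whose magnitude may reveal the matrix structure through weak correlations with traces of low degree. The constants are not optimized, and the result is asymptotic in $M$.

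## A Spectral Estimates

We use the scales

$$R=M^{1/1000},\qquad\delta=R^{-10},\qquad y_0=R^{-4},\qquad\ell=\lceil M^\varepsilon\rceil .$$

We write $a\prec b$, $b\succ a$ or $a=O_\prec(b)$ if $|a|\le M^{C'\varepsilon}b$ for an absolute constant $C'$. Only finitely many such constants occur. The constant $\varepsilon>0$ is chosen last, so that all these factors are below $R^{1/100}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-M^{c'})$ for some $c'>0$. Quantities of this size are called *negligible*.

Let $d(k,k')$ be $\sqrt M$ times the distance in the metric induced by $f$. In these units $\Sigma$ has area of order $M$. Our assumptions on $f$ give a constant $c_f>0$ with

$$\sqrt M\sqrt{1-(f(k)\cdot f(k'))^2}\ge c_f\,d(k,k').\tag{2}$$

We label the increasing eigenvalues $\lambda_a(k)$ and the eigenvectors $u_a(k)$ so that $a=0$ is the highest filled level. Put

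$$s(k)=\lambda_1(k)-\lambda_0(k),\qquad H_k=H(k)-\lambda_0(k),\qquad\Lambda_k=1+|H_k|.$$

The effect of a perturbation $Y$ near the Fermi level is measured by

$$\|Y\|_k=\|\Lambda_k^{-1/2}Y\Lambda_k^{-1/2}\|\le\|Y\|.$$

### A.1 Regularity

**Lemma 5.** *Fix a set $\mathcal K$ of at most $M^2$ points, and let $G$ be an independent copy of $X$. W.o.p. the following hold for all $k\in\Sigma$.*

*(a) $\|H(k)\|=O(M)$, $\operatorname{Tr}\Lambda_k^{-1}\prec1$, and $1\le\lambda_{a+\ell}(k)-\lambda_a(k)\prec1$ for $|a|\le\alpha M/2$.*

*(b) $\|X(e)\|_k\prec|e|$ for $e\perp f(k)$, and $\|G(e)\|_k\prec|e|$ for all $e$.*

*(c) For $k_0\in\mathcal K$, the vectors $u_a(k_0)$ with $|a|\le\ell$ have entries $O_\prec(M^{-1/2})$. Every Hermitian $Y$ supported on their span satisfies*

$$\|Y\|_k\prec\|Y\|\,(1+d(k,k_0))^{-2}.$$

*Proof.* First fix $k$. The number of GUE eigenvalues in an interval is a sum of independent Bernoulli variables, and the mean density converges to the semicircle law uniformly in the bulk [22]. In our units the bulk density is of order one. Chernoff's inequality gives the spacing bounds in (a), and these imply the trace bound. The norm bound is standard.

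The matrices in (b) are independent of $H(k)$, so their entries in its eigenbasis are Gaussian with variance $|e|^2$. Bounding the operator norm by the Hilbert–Schmidt norm gives $\|Y\|_k\le\max|Y_{ab}|\operatorname{Tr}\Lambda_k^{-1}$, which proves (b).

Each eigenvector is uniform on the unit sphere up to phase, which gives the first part of (c). For the second part, let $v=u_a(k_0)$. Write $H(k)=\rho H(k_0)+\sigma G'$, where $G'$ is an independent GUE matrix and $\sigma\ge c_fd(k,k_0)$ by (2). Let $\mu_j$ be the eigenvalues of the compression of $H(k)$ to $v^\perp$. As in [23], the eigenvalue equation gives

$$|\langle u_b(k),v\rangle|^{-2}=1+\sigma^2\sum_j\frac{|\xi_j|^2}{(\mu_j-\lambda_b(k))^2},$$

where the $\xi_j$ are independent standard complex Gaussians. By interlacing, $\ell$ consecutive $\mu_j$ lie in $[\lambda_b,\lambda_{b+\ell}]$. The corresponding $|\xi_j|^2$ sum to at least one w.o.p. Hence

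$$|\langle u_b(k),v\rangle|^2\prec(1+d(k,k_0))^{-2}\qquad\text{for }|b|\le\alpha M/2.$$

On the remaining eigenvectors, $\Lambda_k\succ M$. It follows that $\langle v,\Lambda_k^{-1}v\rangle\prec(1+d(k,k_0))^{-2}$. If $\Pi$ projects onto the span in (c), then $\|Y\|_k\le\|Y\|\operatorname{Tr}(\Pi\Lambda_k^{-1})$, which proves (c).

Finally, w.o.p. the levels and $\Lambda_k^{-1/2}$ are Lipschitz in $k$ with constant $M^{O(1)}$. A union bound over a polynomially fine net, with slightly stronger constants, extends the estimates to all $k$. ∎

### A.2 Effective Hamiltonians

A *cluster* at $k$ is an interval of labels $J$ with $\{0,1\}\subset J\subset[-\ell,\ell]$ whose levels are separated from all other levels by gaps $\succ1$. Under (a), every $k$ has a cluster with separating gaps at least $1/\ell$.

Let $Q$ and $P_-$ project onto the levels in $J$ and below $J$, respectively. For a Hermitian operator $h$ on the range of $Q$, label its eigenvalues by $J$, and let $\pi(h)$ project onto those with labels $a\le0$.

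**Lemma 6.** *Assume (a).*

*(i) If $Y$ is Hermitian and $\|Y\|_k\le1$, then adding $Y$ to $H(k)$ moves each level with $|a|\le2$ by $O_\prec(\|Y\|_k)$.*

*(ii) Given a cluster, there are $\eta_0\succ1$ and a holomorphic function $h$ on $\{\|Y\|_k<\eta_0\}$, with values in the operators on the range of $Q$, such that $\|h\|\prec1$ and*

$$h(Y)=Q(H_k+Y)Q+O_\prec(\|Y\|_k^2).$$

*For Hermitian $Y$, the operator $h(Y)$ is Hermitian, and its eigenvalues are the levels of $H_k+Y$ with labels in $J$. If the Fermi gap is open, the occupied projection of $H_k+Y$ is*

$$P_-+\pi(h(Y))+O_\prec(\|Y\|_k).\tag{3}$$

*Proof.* Put $\eta=\|Y\|_k$. For Hermitian $Y$ we have $-\eta\Lambda_k\le Y\le\eta\Lambda_k$. The functions $x\pm\eta(1+|x|)$ are nondecreasing, so (i) follows from the min–max principle.

For (ii), let $z$ lie on a vertical line through the middle of a separating gap, and put $t=\operatorname{Im}z$. Then

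$$\|\Lambda_k(H_k-z)^{-1}\|\prec1,\qquad\|\Lambda_k^{1/2}(H_k-z)^{-1}\|^2\prec\min\Big(\frac1{1+|t|},\frac M{t^2}\Big).$$

The first bound makes the resolvent series converge for $\eta<\eta_0$, with $\eta_0\succ1$. The change of the resolvent is then $O_\prec(\eta)$ times the second bound, whose integral over $t$ is $O_\prec(1)$. Thus the projection below the cluster changes by $O_\prec(\eta)$.

Now integrate over a rectangle of height two between the two lines. This shows that the Riesz projection $Q_Y$ of the cluster and the operator $(H_k+Y)Q_Y$ are holomorphic and $O_\prec(1)$, with $\|Q_Y-Q\|\prec\eta$. Decreasing $\eta_0$ if necessary, define on the range of $Q$

$$h(Y)=(QQ_YQ)^{-1/2}\,Q(H_k+Y)Q_YQ\,(QQ_YQ)^{-1/2}.$$

For Hermitian $Y$, the map $U=Q_YQ(QQ_YQ)^{-1/2}$ is an isometry onto the range of $Q_Y$; see [24]. It satisfies $h=U^\dagger(H_k+Y)U$ and $\|U-Q\|\prec\eta$. This gives the spectral statement and (3). The derivative $\dot Q$ of $Q_Y$ at zero satisfies $Q\dot QQ=0$, so the linear term of $h$ is $QYQ$. Cauchy's estimates bound the remainder. ∎

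For $k'$ near $k$, write $f(k')=\rho\,(f(k)+e/\sqrt M)$ with $e\perp f(k)$. Then

$$H(k')/\rho=H(k)+X(e),\qquad|e|\le2d(k,k'),\qquad1-\rho=O(|e|^2/M).\tag{4}$$

By (b) and Lemma 6(i), w.o.p. the gap $s$ is Lipschitz for $d$, with constant $O_\prec(1)$.

### A.3 Conditional level repulsion

Fix $k$ and a vector $p\in\mathbb R^r$ with $p\cdot f(k)=1$, and put $\sigma=\sqrt M/|p|$. Let $\mathcal F(k,p)$ be the $\sigma$-algebra generated by

- the matrices $X(e)$ with $e\perp p$,
- all eigenprojections of $H(k)$, and
- the levels $\lambda_a(k)$ with $|a|>\ell$.

Given this information, only the $2\ell+1$ central levels are random. Changing them adds to $H(k)$ a matrix $E$ supported on their eigenvectors, and adds $(p\cdot f(k'))E$ to $H(k')$.

We need two choices of $p$. The first is $p=f(k)$, for which $\sigma=\sqrt M$. The second, given $k_0\ne k$, is the vector in the span of $f(k)$ and $f(k_0)$ that is orthogonal to $f(k_0)$. For this choice $H(k_0)$ is measurable, and $\sigma\ge c_fd(k,k_0)$ by (2).

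**Lemma 7.** *(i) For $u\ge1/M$, w.o.p.*

$$\mathbb P\big(s(k)\le u\mid\mathcal F(k,p)\big)\prec\big(u/\min(1,\sigma)\big)^3.$$

*(ii) There is a deterministic $\kappa\succ1$ such that w.o.p.*

$$\mathbb P\big(s(k)\le\delta,\ \lambda_2-\lambda_1\ge\kappa,\ \lambda_0-\lambda_{-1}\ge\kappa\mid\mathcal F(k,f(k))\big)\succ\delta^3.$$

*(iii) For $0<u<1$, we have $\mathbb P(\min_ks(k)\le u)\prec Mu$ up to a negligible error.*

*Proof.* (i) We have $H(k)=H'+\sigma X(p/|p|)$, where $H'$ depends only on the restriction of $X$ to $p^\perp$. The conditional density of the central levels is therefore proportional to

$$\prod_{a<b}(\lambda_b-\lambda_a)^2\prod_{|a|\le\ell}e^{-(\lambda_a-c_a)^2/2\sigma^2},\qquad c_a=\langle u_a,H'u_a\rangle.\tag{5}$$

Also $X(p/|p|)=\sigma H(k)/M+X(e)$, with $e\perp f(k)$ and $|e|\le1$. Since $X(e)$ is independent of $H(k)$, w.o.p. $|\lambda_a-c_a|\prec\sigma^2+\sigma$. Call a configuration *good* if this bound and (a) hold at $k$. By Markov's inequality, w.o.p. the conditional probability of a bad configuration is negligible.

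A good configuration has an index $b\in[1,\ell]$ with $\lambda_{b+1}-\lambda_b\ge1/\ell$. Translate $\lambda_1,\dots,\lambda_b$ upward by $t$. Along this line, write the density (5) as $s^2\omega(s)$. Distances to lower levels increase. The loss from higher levels is controlled by

$$\sum_{1\le a\le b<a'}(\lambda_{a'}-\lambda_a)^{-1}\prec\operatorname{Tr}\Lambda_k^{-1}\prec1.$$

The logarithm of the Gaussian factor changes by $O_\prec(t+t/\sigma+t^2/\sigma^2)$. Hence there is a deterministic $t_0\succ\min(1,\sigma)$ such that $\omega(s+t)\ge\omega(s)/4$ for $0\le t\le t_0$, whenever the starting point is good with index $b$.

On each line, let $\omega_*$ be the supremum of $\omega$ over such starting points with $s\le u$. These points have mass at most $\omega_*u^3/3$, while the whole line has mass at least $\omega_*t_0^3/12$. Summing over $b$ gives, for every $u>0$,

$$\mathbb P\big(s(k)\le u,\ \text{good}\mid\mathcal F(k,p)\big)\le4\ell\,(u/t_0)^3.\tag{6}$$

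This proves (i).

(ii) Condition further on $\lambda_0+\lambda_1$ and on all levels other than $\lambda_0,\lambda_1$. Now $s$ ranges over an interval $(0,s_*)$. By (i) and (a), we can choose $\kappa\succ1$ so that, w.o.p., the event $3\kappa\le s_*\prec1$ has probability at least $1/2$ given $\mathcal F(k,f(k))$.

Here $c_a=0$, so (5) is $s^2$ times a nonincreasing function of $s$. Thus $s\le\delta$ has probability at least $(\delta/s_*)^3$. In that case both adjacent gaps are at least $(s_*-\delta)/2\ge\kappa$.

(iii) For $p=f(k)$, goodness follows from (a). Take a net of spacing $u$, which has $O(M/u^2)$ points. On the event of Lemma 5, $\min s\le u$ forces $s\prec u$ at a point of the net. Apply (6) and sum over the net. ∎

## B Abundance of Dirac Cones

### B.1 A concentration lemma

The next lemma turns the conditional estimates into counts that hold w.o.p.

**Lemma 8.** *Let $(k_i,p_i)$ be a deterministic family as in Appendix A.3, with $\sigma_i\ge R^{-5}$. Suppose that each ball of radius $t\ge1$ contains $k_i$ for at most $R^{50}t^2$ indices. Let $\varphi_i\in[0,1]$ be an $R^{20}$-Lipschitz function of the three gaps between $\lambda_{-1},\dots,\lambda_2$, taken at $k_i$ and at one further point within distance $R$. Put*

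$$S=\sum_i\varphi_i,\qquad\bar S=\sum_i\mathbb E[\varphi_i\mid\mathcal F(k_i,p_i)].$$

*Let $\mu\ge1$ be deterministic. If $\bar S\le\mu$ w.o.p., then $S\le2\mu+M^{0.9}$ w.o.p. If $\bar S\ge\mu$ w.o.p., then $S\ge\mu/2-M^{0.9}$ w.o.p.*

*Proof.* Let $X^i$ be a conditionally independent copy of $X$ given $\mathcal F(k_i,p_i)$. The resampled levels stay between $\lambda_{-\ell-1}$ and $\lambda_{\ell+1}$, so the resulting matrix $E$ has $\|E\|\prec1$ w.o.p.

At a point $k'$ at distance $d$ from $k_i$, we have $|p_i\cdot f(k')|\le1+d/\sigma_i$. By Lemma 5(c), the change of $H(k')$ has $\|\cdot\|_{k'}$-norm $O_\prec(R^5/(1+d))$. We apply Lemma 6(i) to the terms of $S$ at distance greater than $M^{1/4}$, and bound the change of each other term by one. W.o.p. this gives

$$|S(X^i)-S(X)|\prec R^{50}M^{1/2}+R^{75}M^{3/4}.$$

In particular, the difference is at most $\Delta=M^{0.85}$ w.o.p.

For any function $\Psi$, conditional independence gives

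$$\sum_i\mathbb E\big[\varphi_i(X)\Psi(S(X^i))\big]=\mathbb E\big[\bar S\,\Psi(S)\big].$$

We take $\Psi$ to be the indicator of a half-line. Up to negligible errors, the two hypotheses give, respectively,

$$u\,\mathbb P(S\ge u)\le\mu\,\mathbb P(S\ge u-\Delta),\qquad\mu\,\mathbb P(S\le u)\le(u+\Delta)\,\mathbb P(S\le u+\Delta).$$

The first inequality halves the tail at each step when $u\ge2\mu$. The second does so when $u+\Delta\le\mu/2$. Iterating $\lfloor M^{0.05}\rfloor$ times proves both claims. ∎

### B.2 Counting cones

Let $\nu=M^{-C_1\varepsilon}$, where the absolute constant $C_1$ is fixed in the proof of Proposition 9. We call $k_0$ a *cone* if

- **(C1)** $s(k_0)\le2\delta$, and both adjacent gaps at $k_0$ are at least $\kappa/2$;
- **(C2)** $s(k)\ge\nu y_0$ whenever $d(k,k_0)=y_0$;
- **(C3)** $s(k)\ge\delta R$ whenever $y_0\le d(k,k_0)\le R$.

At a cone we use the cluster $J=\{0,1\}$. We identify the traceless Hermitian operators on the range of $Q$ with $\mathbb R^3$, using the Hilbert–Schmidt norm. The gap of such an operator is $\sqrt2$ times its norm.

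Let $x\in\mathbb R^2$ be normal coordinates for $d$ at $k_0$. On the event of Lemma 5, equation (4) and Lemma 6 show that the traceless part of the effective Hamiltonian is

$$\beta+\mathcal Ax+O_\prec(|x|^2),\qquad|x|\le y_0,\tag{7}$$

where $|\beta|\le2\delta$ and $\mathcal A:\mathbb R^2\to\mathbb R^3$ is linear. Condition (C2) then gives

$$|\mathcal Ax|\ge\nu|x|/2\qquad\text{for all }x.\tag{8}$$

**Proposition 9.** *W.o.p. the following hold.*

*(i) The set $\{k:s(k)\le\delta/R\}$ is covered by $O_\prec(M\delta/R)$ balls of radius $y_0$.*

*(ii) A fixed maximal $\delta$-separated set $\mathcal K$ contains cones $k_1,\dots,k_n$ at mutual distances greater than $R$, where $M\delta\prec n\le M\delta$.*

*Proof.* Let $\chi$ be the piecewise linear cutoff that equals one on $[0,2]$ and zero on $[3,\infty)$.

(i) Take a net of spacing $u=\delta/R$. If $s(k)\le u$, then a nearest net point has gap at most $u'$, for a deterministic $u'$ with $u\le u'\prec u$. Apply Lemma 8 with $\varphi_i=\chi(s(k_i)/u')$ and $p_i=f(k_i)$. Lemma 7(i) gives $\bar S\prec(M/u^2)u^3=Mu$. Since $Mu=M^{0.989}$, we obtain $S\prec Mu$, which proves (i).

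(ii) The set $\mathcal K$ has of order $M/\delta^2$ points. The same argument gives, w.o.p.,

$$\sum_{k_0\in\mathcal K}\chi(s(k_0)/\delta)\prec M\delta.\tag{9}$$

Next take a Lipschitz cutoff that equals one on the event of Lemma 7(ii) and vanishes unless (C1) holds. The lower bound in Lemma 8 shows that w.o.p. the number of points of $\mathcal K$ satisfying (C1) is $\succ M\delta$.

We now bound the number of these points that violate (C2) or (C3). For each $k_0\in\mathcal K$, take a net of spacing $u=\nu y_0$ on the circle in (C2), and a net of spacing $u=\delta R$ on the annulus in (C3). A violation forces $s(k)\le u'\prec u$ at a point $k$ of the corresponding net. For each such pair $(k_0,k)$ put

$$\varphi=\chi(s(k_0)/\delta)\,\chi(s(k)/u'),$$

and resample at $k$ with $p\perp f(k_0)$. This family satisfies the hypotheses of Lemma 8.

The first factor of $\varphi$ is measurable for this conditioning. For fixed $k_0$, Lemma 7(i) bounds the sum over $k$ of the conditional expectations of the second factor by

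$$O_\prec\big(\nu^{-1}\nu^3+\delta R\,(y_0^{-1}+R^2)\big)=O_\prec(\nu^2+R^{-5}).$$

By (9) and Lemma 8, w.o.p. at most $O_\prec(M\delta(\nu^2+R^{-5}))+M^{0.9}$ points are lost. The exponents hidden in these counts do not depend on $C_1$. For $C_1$ large, the number of remaining cones is therefore $\succ M\delta$.

By (C1) and (C3), two cones are either closer than $y_0$ or farther apart than $R$. In the first case, (7) and (8) show that their distance is $O_\prec(\delta)$. So each cone has only $O_\prec(1)$ others within distance $R$. A greedy selection, stopped at $\lfloor M\delta\rfloor$ points, proves (ii). ∎

## C Proof of the Decorrelation Theorem

We first record the cancellation estimate, which is the argument of [18].

**Lemma 10.** *Let $b_{ji}\in\{0,1\}$, for $1\le j\le n'$ and $0\le i\le K$, be independent fair bits, and put $I(b)=\sum_j\prod_ib_{ji}$. Every real polynomial $p$ of degree at most $K$ satisfies*

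$$\big|\mathbb E\,e^{i\theta I(b)+ip(b)}\big|\le\exp\big(-4^{-K-1}(1-\cos\theta)\,n'\big).$$

*Proof.* Divide the bits into $K+1$ blocks according to their second index. Apply the Cauchy–Schwarz inequality once for each block, introducing an independent copy $b'$ of that block. This bounds the $2^{K+1}$-th power of the left side by the expectation in which the phase is replaced by its alternating sum over all choices of copies.

Each monomial of $p$ misses a block, so its alternating sum vanishes. The alternating sum of $I$ is $\sum_j\prod_i(b_{ji}-b'_{ji})$. Its terms are independent and symmetric, and each is $\pm1$ with probability $2^{-K-1}$ and zero otherwise. The resulting expectation is $(1-2^{-K-1}(1-\cos\theta))^{n'}$. ∎

*Proof of Theorem 3.* Put $K=\lfloor(\log R)/6\rfloor$, so that $4^K\le R^{1/4}$. We may assume $|\theta|\ge R^{-1/4}$. By (1), $H(k)$ equals

$$H^0(k)+\delta\,G(f(k))$$

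multiplied by a positive constant smaller than one. We drop this constant, which preserves projections and can only enlarge gaps. All clusters, norms $\|\cdot\|_k$ and effective Hamiltonians below are based at $X^0$. When we consider $D\circ X$, they are based at $D\circ X^0$.

Discarding an event of negligible probability, we assume Lemma 5 for $(X^0,G)$ and $(D\circ X^0,D\circ G)$, Proposition 9(ii) for $X^0$, and Proposition 9(i) for $X$ and $D\circ X$. The construction in Steps 1 and 2 depends only on the conditions on $X^0$, so it does not alter the law of $G$.

**Step 1: Coordinates for the masses.** Select cones $k_1,\dots,k_n$ of $X^0$ by a fixed rule, with data $Q_j,\beta_j,\mathcal A_j$ as in (7). Let $Z_j$ be a unit traceless Hermitian operator on the range of $Q_j$ that is orthogonal to the range of $\mathcal A_j$. Its sign will be fixed in Step 4, in a way that depends only on $X^0$. Define a unit vector $V_j$ in the space of $r$-tuples of Hermitian matrices by

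$$V_j(e)=(f(k_j)\cdot e)\,Z_j.$$

The cones are $R$-separated in a surface of diameter $O(\sqrt M)$. Summing Lemma 5(c) over dyadic annuli gives

$$\sum_{j:\ d(k,k_j)\ge R}\|Z_j\|_k\prec R^{-2}\qquad\text{for every }k.\tag{10}$$

Since $\Lambda_{k_i}\le2$ on the range of $Q_i$, we have $|\langle V_i,V_j\rangle|=O(\|Z_j\|_{k_i})$. So the Gram matrix $\Gamma$ of the $V_j$ differs from the identity by $O_\prec(R^{-2})$ in the maximum row sum norm. By power series, the same holds for $\Gamma^{\pm1/2}$.

The vectors $V'_j=\sum_i(\Gamma^{-1/2})_{ji}V_i$ are orthonormal. Given $X^0$, the coordinates $g_j=\langle V'_j,G\rangle$ are therefore independent standard Gaussians, independent of the orthogonal part of $G$. Put

$$z_j=g_j+\delta^{-1}\operatorname{Tr}(Z_j\beta_j),$$

and note that the shift has modulus at most two. When $\max_j|g_j|\le\ell$, which holds w.o.p., we have

$$\operatorname{Tr}\big[Z_j\big(\beta_j+\delta G(f(k_j))\big)\big]=\delta\big(z_j+O_\prec(R^{-2})\big).\tag{11}$$

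These coordinates have little effect on $D\circ X$. Indeed,

$$D\circ(vv^\dagger)=\operatorname{diag}(v)\,D\,\operatorname{diag}(\bar v),$$

so Lemma 5(c) and the bound on $\|D\|$ give $\|D\circ Z_j\|\prec M^{-1/2}$. The same bound holds for $D\circ V'_j(e)$ when $|e|=1$. For fixed Hermitian $M\times M$ matrices $Y_j$, the matrix Gaussian inequality [25] gives

$$\mathbb P\Big(\Big\|\sum_jg_jY_j\Big\|\ge t\Big)\le2M\exp\Big(-\frac{t^2}{2\sum_j\|Y_j\|^2}\Big).$$

Applying it to a basis of vectors $e$, we obtain, w.o.p. and for all unit $e$,

$$\Big\|\sum_jg_j\,D\circ V'_j(e)\Big\|\prec\sqrt{n/M}\le R^{-5}.\tag{12}$$

**Step 2: Encoding by bits.** Let $\mu_K$ be the law of

$$z=\frac{b_0+\dots+b_K-K-u}{K+1},\tag{13}$$

where the $b_i$ are independent fair bits and $u$ is independent and uniform on $[1/4,3/4]$. Then $1/(4K+4)\le|z|\le1$, and $z>0$ exactly when all the bits equal one. The density of $\mu_K$ is at most $2K+2$.

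Given $X^0$, each $z_j$ has density at least an absolute constant $c_0$ on $[-1,1]$. Its law is therefore a mixture containing $\mu_K$ with weight $c_0/(2K+2)$. We realize these mixtures by independent coins, and call $j$ *active* if $z_j$ is generated by (13). By Chernoff's inequality, w.o.p. the number of active indices is $n'\succ M\delta$, and at most $2M\delta/R$ indices have $|z_j|<1/R$. None of the latter indices is active.

Let $\mathcal G$ be the $\sigma$-algebra generated by all the variables introduced so far. Replace the bits of the active indices by fresh fair bits $b=(b_{ji})$, keeping everything else fixed. This gives $G^b$ and $X^b$, which are affine in $b$. The pair $(X^0,G^b)$ has the same law as $(X^0,G)$.

Call $b$ *typical* if

- the bounds of Lemma 5(b) hold for $G^b$ and $D\circ G^b$;
- the coordinates of $G^b$ satisfy (11) and (12); and
- both $X^b$ and $D\circ X^b$ have Fermi gap at least $R^{-K}$ everywhere.

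By equality of laws and Lemma 7(iii),

$$\mathbb P(b\text{ is not typical})\prec MR^{-K}.\tag{14}$$

The difference $G^b-G$ is a combination of the $V_j$ with coefficients bounded by four. So (10) and (12) give, for typical $b$,

$$\begin{aligned}\|(G^b-G)(f(k))\|_k&\prec R^{-2}&&\text{if }d(k,k_j)\ge R\text{ for all }j,\\ \|D\circ(G^b-G)(f(k))\|&\prec R^{-2}&&\text{for all }k.\end{aligned}\tag{15}$$

**Step 3: Exceptional balls.** The *exceptional balls* for $X$ are the balls of Proposition 9(i), together with the balls of radius $y_0$ about those $k_j$ with $|z_j|<1/R$. The exceptional balls for $D\circ X$ are those of Proposition 9(i) applied to $D\circ X$. All these balls are $\mathcal G$-measurable, and their number is $O_\prec(M\delta/R)$.

Consider an exceptional ball for $X$ with center $k_*$, and choose a cluster of $H^0(k_*)$. As in (4), the Hamiltonian of $X^b$ on this ball is a positive multiple of $H^0(k_*)+Y$, where

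$$Y=X^0(e)+\delta\,G^b\big(f(k_*)+e/\sqrt M\big),\qquad e\perp f(k_*),\quad|e|\le2y_0.$$

For typical $b$ we have $\|Y\|_{k_*}\prec y_0$, even when the coordinates of $e$ are complex and bounded by $2y_0$. By Lemma 6 and Cauchy's estimates, $h(Y)$ differs from its Taylor polynomial of degree $K$ in $Y$ by at most $R^{-3K}$.

Expand this Taylor polynomial in the $r-1$ coordinates of $e/(2y_0)$. We call the real and imaginary parts of the matrix entries of its coefficients *features*. Each feature is a real polynomial of degree at most $K$ in $b$, with $\mathcal G$-measurable coefficients. By Cauchy's estimates again, it is $O_\prec(1)$ for typical $b$. There are $O(\ell^2(K+1)^r)=O_\prec(1)$ features per ball.

We treat the exceptional balls for $D\circ X$ in the same way. Altogether this gives features $p_1(b),\dots,p_m(b)$, with

$$m\prec M\delta/R.\tag{16}$$

**Step 4: The features determine the rest of the Chern number.** We claim that if $b,b'$ are typical and $|p_i(b)-p_i(b')|\le2R^{-3K}$ for all $i$, then

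$$C(X^b)-I(b)=C(X^{b'})-I(b'),\qquad C(D\circ X^b)=C(D\circ X^{b'}).\tag{17}$$

Here $I$ is the function of Lemma 10 on the active indices.

Call the disc $d(k,k_j)<y_0$ *regular* if $|z_j|\ge1/R$. We first show that the occupied projections satisfy $\|P^b(k)-P^{b'}(k)\|=o(1)$ uniformly outside the regular discs. We use (3), together with the standard bound $\|\pi(h)-\pi(h')\|=O(\|h-h'\|/s)$, where $s$ is the Fermi gap of $h$. There are three cases.

1. The point $k$ lies in an exceptional ball. The two effective Hamiltonians of Step 3 differ by $O_\prec(R^{-3K})$, and their gaps are at least $R^{-K}$.
2. We have $y_0\le d(k,k_j)\le R$ for some $j$. Use a cluster at $k$. Both effective Hamiltonians are within $O_\prec(\delta)$ of $h(0)$, whose gap is at least $\delta R$ by (C3).
3. The point $k$ lies outside the exceptional balls and at distance at least $R$ from every $k_j$. Use a cluster at $k$. By (15) and Cauchy's estimates, both effective Hamiltonians are within $O_\prec(\delta/R^2)$ of $h(\delta G(f(k)))$, whose gap is at least $\delta/R$.

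For $D\circ X$, the arguments of cases 1 and 3 cover all of $\Sigma$, by the second line of (15). Projections at distance less than one define isomorphic bundles. This proves the second equality in (17).

For $X$, the map $P^{b'}$ from the range of $P^b$ to the range of $P^{b'}$ is invertible outside the regular discs. The difference of the Chern numbers is therefore a sum over these discs. Up to a common orientation sign, each term is the winding number of the determinant of this map along the boundary, computed in frames that extend over the disc.

On the $j$-th regular disc, Lemma 6 shows that the traceless part of the two-band effective Hamiltonian is

$$\mathcal A_jx+\beta_j^b+O_\prec(|x|^2+\delta^2),\qquad|\beta_j^b|\prec\delta.$$

By (11), the $Z_j$-component of $\beta_j^b$ has the sign of $z_j^b$ and modulus at least $\delta/(2R)$. Together with (8), this shows that the error is uniformly $o(|\mathcal A_jx+\beta_j^b|)$.

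We can therefore deform this field linearly, without creating zeros, to

$$\mathcal A_jx+\operatorname{sign}(z_j^b)\,\delta Z_j.$$

Throughout the deformation, its direction on the boundary circle stays within $o(1)$ of the direction of $\mathcal A_jx$. By (3), the winding number is thus the same as for these two massive Dirac Hamiltonians.

Their directions map the disc into a hemisphere, with the boundary running once around the equator up to $o(1)$. Equal signs contribute zero. For opposite signs, the two hemispheres glue to a map of degree $\pm1$, so the contribution is $\pm1$. Its sign depends only on the orientation of $(\mathcal A_j,Z_j)$. We fix the sign of $Z_j$ so that a positive mass gives the larger Chern number.

Inactive indices have the same sign for $b$ and $b'$. For active indices, $1_{z_j^b>0}=\prod_ib_{ji}$. This proves (17).

**Step 5: Cancellation.** For $a\in\mathbb Z^m$, define

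$$\psi_a(b)=\prod_{i=1}^m\big(1-|R^{3K}p_i(b)-a_i|\big)_+ .$$

These nonnegative functions sum to one. Let $\mathcal I$ be the set of those $a$ for which $\psi_a$ is nonzero at some typical $b$. By (16) and the bound on the features,

$$|\mathcal I|\le\exp\big(O_\prec(M\delta/R)\big).$$

Write $\Phi(X)=e^{i\theta C(X)+i\theta'C(D\circ X)}$. By (17), there are $\mathcal G$-measurable numbers $\omega_a$ of modulus one such that, for every typical $b$,

$$\Phi(X^b)=e^{i\theta I(b)}\sum_{a\in\mathcal I}\omega_a\psi_a(b).\tag{18}$$

The right side has modulus at most one for every $b$.

The function $(1-|t|)_+$ is the Fourier transform of a probability measure. Each $\psi_a$ is therefore an average of functions $e^{ip(b)}$, with $p$ real and of degree at most $K$. By Lemma 10, the average over $b$ of the right side of (18) has modulus at most

$$\exp\Big(O_\prec(M\delta/R)-4^{-K-1}(1-\cos\theta)\,n'\Big).$$

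Since $1-\cos\theta\ge\theta^2/5\ge R^{-1/2}/5$, the subtracted term is $\succ M\delta R^{-3/4}$. The bound is therefore negligible. Together with (14), this gives

$$\mathbb E\big|\mathbb E[\Phi(X^b)\mid\mathcal G]\big|\prec MR^{-K}.$$

Finally, $\mathbb E[\Phi(X)\mid X^0]=\mathbb E[\Phi(X^b)\mid X^0]$, and $X^0$ is $\mathcal G$-measurable. Since $K\log R$ is of order $(\log M)^2$, Jensen's inequality completes the proof. ∎

## D Proofs of the Learning Results

We decrease $c$ when necessary, and use the identity

$$1_{C\equiv a}-\frac1q=\frac1q\sum_{j=1}^{q-1}e^{2\pi ij(C-a)/q}.\tag{19}$$

For $q\le M^c$, Theorem 3 applies to every frequency in this sum, reduced modulo $2\pi$.

*Proof of Corollary 4.* Theorem 3 with $\theta'=0$ and (19) give

$$\mathbb E\big|\mathbb P(C\equiv a\mid X^0)-1/q\big|\le M^{-c\log M}.$$

This proves the first assertion, and summing over $a$ proves the second.

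The conditional probability is bounded, so the same estimate holds in $L^2$ with a smaller $c$. Conditional expectation given $X^0$ multiplies the Hermite component of degree $m$ by $(1+M^{-1.02})^{-m/2}$. This factor is at least $e^{-1/2}$ for $m\le M^{1.02}$, which proves the third assertion. ∎

*Proof of Theorem 1.* We follow the reduction of [8]. Let $D$ be a uniformly random sign matrix. For a frequency $\theta$ in (19), put $g_D(X)=e^{i\theta C(D\circ X)}$ and $g(X)=e^{i\theta C(X)}$.

The sign matrices form a group preserving the law of $X$. Hence the operator $\psi\mapsto\mathbb E_D\langle g_D,\psi\rangle g_D$ on $L^2$ has squared Hilbert–Schmidt norm $\mathbb E_D|\langle g_D,g\rangle|^2$. This is at most $M^{-c\log M}$, by Theorem 3 with $\theta'=-\theta$ and the exponential bound on $\mathbb P(\|D\|>3\sqrt M)$.

Put $y_D(X)=y(D\circ X)$. By (19), there is $\eta\le M^{-c\log M}$ such that

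$$\mathbb E_D\big|\mathbb E_X[(1_{y_D=a}-1/q)\,\psi(X)]\big|^2\le\eta^2\,\mathbb E|\psi|^2\tag{20}$$

for all $a$ and $\psi$. Summing over coordinates extends (20) to vector-valued $\psi$.

Replacing $X$ by $D\circ X$ has the same effect on the network as changing the signs of certain columns of $A$. The initialization, the clipping, the noise and the optimizer all respect this change. Training and testing on $y_D$ therefore has the same expected accuracy for every $D$.

We compare these runs with a reference run in which the labels are uniform on $\mathbb Z_q$ and independent of $X$. At any fixed parameter value, let $\Delta_D$ be the difference between the expected clipped gradients for $y_D$ and for the reference labels. It is a sum of $q$ terms of the form in (20), so

$$\mathbb E_D|\Delta_D|^2\le q^2\eta^2B^2.$$

The reference run does not depend on $D$. By the chain rule, the relative entropy of its transcript with respect to the transcript for $y_D$, averaged over $D$, is at most $Tq^2\eta^2B^2/(2\tau^2)$. Pinsker's inequality bounds the average total variation distance by $q\eta B\sqrt T/(2\tau)$.

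Finally, apply (20) to the indicators of the $q$ decision regions of the reference network. Its accuracy on $y_D$, averaged over $D$, is at most $1/q+q\eta$. Adding the total variation distance and absorbing $q$ into the exponent proves the theorem. ∎

*Proof of Proposition 2.* By Lemma 7(iii), outside an event $\mathcal E$ of probability $O_\prec(1/M)$ the Fermi gap is everywhere at least $M^{-2}$ and all $\|X_j\|=O(\sqrt M)$. Off $\mathcal E$, the resolvent formula bounds the first three derivatives of $P$ by $M^{O(1)}$. In particular, $|C|\le m_0$ for a polynomial $m_0$.

For a counterclockwise plaquette of side $t$ with corner projections $P_1,\dots,P_4$, Taylor expansion gives

$$\operatorname{Im}\operatorname{Tr}W_k=\operatorname{Im}\operatorname{Tr}(P_1P_2P_3P_4)=\frac{t^2}{i}\operatorname{Tr}\big(P[\partial_xP,\partial_yP]\big)+O(M^{O(1)}t^3).$$

For a polynomially small mesh, we therefore have $|\zeta-C|\le1/4$ off $\mathcal E$.

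At zero weights, every sample gradient has norm at most one. One step with unit learning rate gives

$$w_{am}=\mathbb E[1_{y=a}\,\psi(\zeta-m)]-\tau\xi_{am}.$$

The samples outside $\mathcal E$ with $C=m$ can then be misclassified only if

$$\mathbb P(C=m,\ \mathcal E^c)\le\mathbb E[1_{\mathcal E}\,\psi(\zeta-m)]+2\tau\max_a|\xi_{am}|.$$

The translates of $\psi$ have disjoint supports. Summing over $m$, the expected error is at most $2\mathbb P(\mathcal E)+2\tau q(2m_0+1)$. This is below $M^{-1/2}$ for a polynomially small $\tau$. ∎
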